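# The Price of High-Order Information in Faithful Subgraph Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graph neural networks are often explained by a small subgraph on which the model behaves as it does on the full graph. The MaGNet framework combines such an explainer with a model that pools normalized neighborhood information of orders $1,\dots,K$. We ask how many edges an explanation must keep in order to reproduce all $K$ pooled embeddings to accuracy $\varepsilon$. For small $\varepsilon$, $K\ge2$ and sufficiently many nodes $N$, the worst-case answer lies between $cNKe^{c/\varepsilon}$ and $NK(1/\varepsilon)^{C/\varepsilon}$, where $c$ and $C$ are absolute constants. At fixed small accuracy it is of order $N\min\{K,N\}$. In contrast, a soft edge mask needs only $O(N/\varepsilon^2)$ edges at every depth. Continuous relaxation therefore hides a cost that is linear in the depth and exponential in $1/\varepsilon$.

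## 1 Introduction

A common way to interpret a graph neural network (GNN) is to delete edges while keeping its output nearly unchanged. Since the search over subgraphs is intractable, explainers optimize a continuous edge mask and then threshold or sample it (Ying et al., 2019; Luo et al., 2020). The MaGNet framework of Zhou et al. (2023) applies this strategy to a model designed to retain information from many neighborhood orders. It thus has two goals: keeping high-order information and reporting a compact subgraph. The graph lottery ticket hypothesis (Tsitsulin and Perozzi, 2023) expresses a similar hope that a very sparse set of edges always suffices.

The strongest published guarantees change the edge weights. Batson et al. (2012) constructed spectral sparsifiers with $O(N/\varepsilon^2)$ edges. Lau et al. (2024) achieved the same size for the unit-circle approximation of Ahmadinejad et al. (2020), which preserves every power of the propagation matrix. Krishnagopal (2026) applied spectral sparsification to GNN representations, and Sun et al. (2026) asked how many sampled edges suffice for several propagation steps. For unweighted subgraphs, the closest result is that of Bansal et al. (2019). They approximate the Laplacian, up to one global scale factor, with additive error $\varepsilon(D+\bar dI)$, where $D$ is the degree matrix and $\bar d$ the average degree. This gives no relative control at nodes of degree below $\varepsilon\bar d$. Such nodes can be almost all of the graph, and mean pooling counts them fully.

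The premise of this paper is that depth and compactness compete, at a rate that can be determined. First, we construct a faithful unweighted subgraph with $O_\varepsilon(NK)$ edges in every graph, with no assumption on degrees or expansion. Second, we show that both the linear dependence on $K$ and an exponential dependence on $1/\varepsilon$ are necessary, and that the two costs multiply. Third, we show that the same hard instance has an exact soft explanation on at most $N$ edges. The last result bears on a question left open by Zhou et al. (2023), namely how the relaxations in their explainer affect what it selects.

## 2 Preliminaries

### 2.1 Graph Structure

All graphs are simple and have node set $V$, with $|V|=N$. A graph $J$ has adjacency matrix $A_J$, degrees $d^J_v$, degree matrix $D_J$ and $|J|$ edges. Its propagation matrix is $\mathcal L_J=D_J^{-1/2}A_JD_J^{-1/2}$, with zero rows and columns at isolated nodes. We drop the index for the input graph $G$.

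We write $\mathcal L[S]$ for a principal submatrix and extend vectors on $S$ by zero. Products, quotients, roots, minima ($\wedge$) and inequalities of vectors are entrywise. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only.

### 2.2 Message Passing as a Sum over Walks

The weight of a walk $\pi=(\pi_0,\dots,\pi_k)$ in $J$ is the product of the entries of $\mathcal L_J$ along it. Thus $(\mathcal L_J^k\mathbf 1)_v$ is the total weight of the $k$-step walks ending at $v$. Let $\mathrm{pr}(\pi)=\prod_{i<k}1/d^J_{\pi_i}$, and let $\pi^*$ be the reversed walk. Then $\mathrm{wt}(\pi)^2=\mathrm{pr}(\pi)\mathrm{pr}(\pi^*)$. By Cauchy–Schwarz, any set $\Gamma$ of $k$-step walks satisfies

$$\mathrm{wt}(\Gamma)\le\sqrt{\mathrm{pr}(\Gamma)\,\mathrm{pr}(\Gamma^*)}\le\sqrt{N\,\mathrm{pr}(\Gamma)}.\tag{1}$$

We call $\mathrm{pr}(\Gamma)$ the *mass* of $\Gamma$. It is the amount that follows $\Gamma$ when unit mass starts at every node and performs simple random walk. By (1), the walks with both ends in a set $S$ have weight at most $|S|$.

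### 2.3 Energy and Hitting Probabilities

For $0<\eta\le1/(2K)$ and $z=1-\eta$, put $Q_J=D_J-zA_J$. Its quadratic form is

$$\mathcal E_J(f)=\sum_{uv\in J}\mathcal E_{uv}(f),\qquad \mathcal E_{uv}(f)=z(f_u-f_v)^2+\eta(f_u^2+f_v^2),$$

and $\mathcal E_J(f,g)$ denotes the bilinear form. If $J$ has no isolated nodes, then $Q_J^{-1}=\sum_t(zD_J^{-1}A_J)^tD_J^{-1}$ is entrywise nonnegative.

For a subgraph $F$ and a set $S$, let $w_S(v)$ be the expectation of $z^{t}$, where $t\in[0,\infty]$ is the time at which the walk on $F$ from $v$ first visits $S$. The probability of visiting $S$ within $K$ steps is at most $2w_S(v)$. Since $Q_Fw_S=0$ outside $S$, the function $w_S$ minimizes $\mathcal E_F$ among functions equal to one on $S$. This is Dirichlet's principle (Lyons and Peres, 2016).

## 3 Estimation Model

Given features $X$, a weight matrix $W$ and fusion weights $\alpha^{(k)}$, MaGNet computes

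$$\bar H^{(k)}=\frac1N\mathbf 1^{\top}\mathcal L^kXW,\qquad \widetilde H=\sum_{k=1}^K\alpha^{(k)}\bar H^{(k)}.$$

Its critic scores each $\bar H^{(k)}$, and its classifier reads $\widetilde H$. We evaluate the model on a subgraph $F$ by replacing $\mathcal L$ with $\mathcal L_F$, so degrees are recomputed. Di Mauro et al. (2026) discuss how this differs from zeroing messages.

**Definition 3.1.** A spanning subgraph $F\subseteq G$ is *$(K,\varepsilon)$-faithful* if

$$\|\mathcal L_F^k\mathbf 1-\mathcal L^k\mathbf 1\|_1\le\varepsilon N\qquad\text{for }1\le k\le K.$$

Let $s(N,K,\varepsilon)$ be the least number such that every $N$-node graph has a $(K,\varepsilon)$-faithful subgraph with at most that many edges. Define $s_{\rm soft}$ in the same way, allowing each retained edge a weight in $(0,1]$.

The condition says exactly that each $\bar H^{(k)}$ moves by at most $\varepsilon$ whenever the rows of $XW$ have norm at most one. Equivalently, $\widetilde H$ moves by at most $\varepsilon\sum_k|\alpha^{(k)}|$ for all such inputs and all fusion weights.

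The theory of Zhou et al. (2023) assumes a regular graph, where depth costs nothing. A regular graph of positive degree has a spanning union of disjoint edges and cycles, obtained from a perfect matching in its bipartite double cover. Both graphs satisfy $\mathcal L^k\mathbf 1=\mathbf 1$. The problem therefore concerns irregular graphs.

## 4 Interpretation Model

In this section, we construct the explanation. Sparse regions must be kept, whereas dense regions must be thinned at different rates. Unequal thinning distorts the normalization. We correct it by adding links to a small set of sacrificed nodes, which we wire so that messages entering them rarely return.

Assume that $G$ has no isolated nodes. Fix $\varepsilon\le1/10$, and set $\delta=\varepsilon^2$ and $\eta=\delta/K$. We order the nodes by the potential

$$U=Q^{-1}\mathbf 1,\qquad\text{which satisfies}\qquad \eta\sum_vd_vU_v=N.$$

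The intervals $(\delta^{20(j+1)},\delta^{20j}]$, for $0\le j<\lceil1/\varepsilon\rceil$, are disjoint. One of them therefore contains $U_v$ for at most $\varepsilon N$ nodes. Call its right endpoint $\tau_0$, and put

$$\tau_i=\delta^{4i}\tau_0,\qquad T_i=\{U>\tau_i\}\quad(0\le i\le5),\qquad B=V\setminus T_4,\qquad\Lambda=1/\tau_2.$$

Thus $|T_5\setminus T_0|\le\varepsilon N$ and $\Lambda\ge\delta^{-8}$. For $v\in B$, let $n_v$ be the number of its neighbors in $T_1$, and define

$$\rho_v=\big(Q(U\wedge\tau_4)\big)_v,\qquad \kappa_v=n_v+\Lambda\rho_v(1-n_v/d_v).$$

Let $\phi$ minimize $\frac12\mathcal E(\phi)-\sum_{v\in B}\kappa_v\log\phi_v$ among vectors that are positive on $B$ and zero elsewhere. Then $\phi_v(Q\phi)_v=\kappa_v$ on $B$. With $c_{uv}=zA_{uv}\phi_u\phi_v$ and $\psi_v=d_v\phi_v^2$, we obtain

$$\psi_v=\sum_uc_{uv}+\kappa_v,\qquad \frac{c_{uv}}{\sqrt{\psi_u\psi_v}}=z\mathcal L_{uv}\qquad(u,v\in B).\tag{2}$$

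So the weights $c_{uv}$ reproduce $z\mathcal L[B]$, provided that each node $v$ has $\kappa_v$ further edges.

Form a set $M$ by including each node of $B$ independently with probability $1-\delta$. Put $Y=V\setminus M$ and $\xi_u=\mathbf 1\{u\in Y\}/\Pr(u\in Y)$. The subgraph $F$ contains:

- (a) every edge meeting $T_1$;
- (b) each edge $uv$ inside $M$, with probability $c_{uv}/(1-\delta)$;
- (c) each edge from $v\in M$ to $u\in Y\setminus T_1$, with probability $\Lambda\rho_v\xi_u/d_v$ (the *links*);
- (d) three absorbing subgraphs of $G[Y]$, specified in Appendix A.4.

The choices in (b) and (c) are independent given $M$. Lemma A.1 shows that $\kappa$ is positive and that these probabilities are at most one.

Several ingredients are classical. The choice of $\tau_0$ is a shifting argument (Baker, 1994). Equation (2) is a Doob transform obtained by matrix scaling (Marshall and Olkin, 1968). The absorbing subgraphs come from an obstacle problem like that of the divisible sandpile (Levine and Peres, 2009).

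## 5 Theory

In this section, we state the upper and lower bounds and compare them with the continuous relaxation. The theorems are proved in the Appendix.

**Theorem 5.1.** *There is an absolute constant $C$ such that, for all $N,K\ge1$ and $0<\varepsilon\le1/2$,*

$$s(N,K,\varepsilon)\le NK\,(1/\varepsilon)^{C/\varepsilon}.$$

The point of Theorem 5.1 is that the depth stays out of the exponent. The proof bounds the sampling errors of all orders by one telescoping sum, so no step needs accuracy $\varepsilon/K$. Note also that the subgraph is chosen without seeing features, labels or trained parameters. At this budget, fidelity alone is no evidence that the selected edges relate to the outcome.

**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. For $K\ge2$, $0<\varepsilon\le c$ and $N\ge Ke^{1/\varepsilon}$, there is an $N$-node graph in which every $(K,\varepsilon)$-faithful subgraph has at least*

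$$c\,NK\,e^{c/\varepsilon}$$

*edges. The same graph has a soft mask on at most $N$ edges that reproduces $\mathcal L^k\mathbf 1$ exactly for every $k$.*

Theorem 5.2 covers all subgraphs, however they are found. In particular, no thresholding or sampling rule can turn this exact soft mask into a faithful subgraph of comparable size.

**Corollary 5.3.** *Fix $0<\varepsilon\le c$. For $K\ge2$ and $N\ge2e^{1/\varepsilon}$,*

$$s(N,K,\varepsilon)=\Theta_\varepsilon\big(N\min\{K,N\}\big),\qquad s_{\rm soft}(N,K,\varepsilon)=\Theta_\varepsilon(N).$$

The first estimate follows from the two theorems, since $s\le N^2$ and $s$ is nondecreasing in $K$. The second follows from known results. Lau et al. (2024, Theorem 1.3) give a reweighted subgraph with $O(N/\varepsilon^2)$ edges that preserves $D$ exactly and both forms $D\pm A$ within factors $1\pm\varepsilon$. By Ahmadinejad et al. (2020), such a subgraph preserves every $\mathcal L^k$ within $O(\varepsilon)$ in operator norm. Dividing the weights by their maximum gives a mask with the same propagation matrix. A perfect matching shows that order $N$ edges are needed.

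## 6 Discussion

We have determined how the worst-case size of a faithful explanation grows with the number of orders. Each order costs on the order of $N$ further edges, until some graphs admit no subquadratic explanation. Soft masks show none of this growth.

Three limitations remain. The exponents in Theorems 5.1 and 5.2 differ by a factor $\log(1/\varepsilon)$, which we have not removed. The constants in the construction are too large for practical use. Finally, the lower bound concerns subgraphs that preserve every order, or equivalently every choice of fusion weights. One fixed fusion vector may admit a smaller explanation, and it would be useful to know which vectors do.

## Appendix A: Proof of Theorem 5.1

Isolated nodes of $G$ contribute no error and may be removed. We use the notation of Section 4, and $\mathbb E$ refers to the random construction of $F$. Note that $z^K\ge1-\delta$.

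### A.1 Separating the Two Regions

For every $\tau>0$, the vector $Q(U\wedge\tau)$ is nonnegative, and its entries sum to $\eta\sum_vd_v(U_v\wedge\tau)\le N$. Hence $\mathcal E(U\wedge\tau)\le\tau N$. Dirichlet's principle, with trial function $(U\wedge\tau_i)/\tau_i$, gives

$$\mathcal E_F(w_{T_i})\le N/\tau_i\qquad\text{for every }F\subseteq G.\tag{3}$$

**Lemma A.1.** *We have $\|\rho\|_1\le N$, $Q^{-1}\rho\le U\wedge\tau_4$ and $\sum_v\psi_v\le4\Lambda N/\eta$. For $v\in B$,*

$$1\le\rho_v\le\tau_4d_v,\quad\sum_{u\sim v,\,u\in T_1}U_u\le2\rho_v,\quad n_v\le\delta\Lambda\rho_v,\quad\Lambda\rho_v\le\kappa_v\le2\Lambda\rho_v,\quad\phi_v^2\le4\delta^8.$$

*Moreover, for $1\le k\le K$,*

$$\|\mathcal L^k\mathbf 1-\mathcal L[T_1]^k\mathbf 1-\mathcal L[B]^k\mathbf 1\|_1\lesssim\varepsilon N.\tag{4}$$

*Proof.* The claims about $\rho$ follow from $\rho\le Q(U\wedge\tau_4)\le\tau_4d$ and the identity $\rho_v=1+z\sum_{u\sim v}(U_u-\tau_4)_+$ on $B$. They give $n_v\le2\rho_v/\tau_1\le\delta\Lambda\rho_v$ and $\Lambda\rho_v\le\delta^8d_v$, and hence the bounds on $\kappa$. On $B$,

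$$2\kappa_v-(Q\phi^2)_v=\eta d_v\phi_v^2+z\sum_{u\sim v}(\phi_u-\phi_v)^2\ge0,$$

while $Q\phi^2\le0$ outside $B$. Thus $\phi^2\le4\Lambda Q^{-1}\rho\le4\Lambda(U\wedge\tau_4)$, which proves the bounds on $\phi$ and $\psi$.

The left side of (4) is the weight of the walks contained in neither $T_1$ nor $B$. Those with both ends in $T_5\setminus T_0$ weigh at most $\varepsilon N$. Up to reversal, each of the others either visits $V\setminus T_1$ and ends in $T_0$, or starts outside $T_5$ and visits $T_4$.

Since $zD^{-1}AU\le U$, the process $z^tU_{\pi_t}$ is a supermartingale. The walk from $v$ therefore reaches $T_i$ within $K$ steps with probability at most $2U_v/\tau_i$. Both families have mass at most $2\delta^4N$, and (1) gives (4). ∎

### A.2 Propagation on the Sampled Nodes

Condition on $v\in M$. The edges at $v$ are then independent, because each depends only on its own coin and on whether its other endpoint is in $M$. The event that $uv\in F$ and $u\in M$ has probability $c_{uv}$. The number $\hat\kappa_v$ of $F$-edges from $v$ to $Y$ has mean $\kappa_v$.

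For the analysis only, define

$$\lambda_v=(\kappa_v-\hat\kappa_v)_+,\qquad\tilde d_v=d^F_v+\lambda_v,\qquad\tilde{\mathcal L}=\tilde D^{-1/2}A_F[M]\tilde D^{-1/2}.$$

Then, with expectations conditional on $v\in M$,

$$\mathbb E\lambda_v^2\le\kappa_v,\qquad\mathbb E(\tilde d_v-\psi_v)^2\le4\psi_v,\qquad(\tilde D-A_F[M])\mathbf 1\ge\Lambda\rho\ge\Lambda\ \text{ on }M.\tag{5}$$

The edges in (d) affect none of these quantities.

**Lemma A.2.** $\mathbb E\max_{k\le K}\|\tilde{\mathcal L}^k\mathbf 1-\mathcal L[B]^k\mathbf 1\|_1\lesssim\varepsilon N$.

*Proof.* Put $x_j=(z\mathcal L[B])^j\mathbf 1$ and $f_j=x_j/\sqrt\psi$. By (2), $\psi_vf_{j+1}(v)=\sum_uc_{uv}f_j(u)$. On $M$, define the residual $\zeta_j=A_F[M]f_j-\tilde Df_{j+1}$.

Given $v\in M$, the quantity $\zeta_j(v)+\lambda_vf_{j+1}(v)$ is a sum of independent terms, one for each edge at $v$. Its mean is zero, and its variance is at most

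$$\sigma_j(v):=\sum_uc_{uv}\big(f_j(u)-f_{j+1}(v)\big)^2+\kappa_vf_{j+1}(v)^2=\sum_uc_{uv}f_j(u)^2-\psi_vf_{j+1}(v)^2.$$

By (5), $\mathbb E\zeta_j(v)^2\le4\sigma_j(v)$. Since $\sum_v\sigma_j(v)\le\|x_j\|_2^2-\|x_{j+1}\|_2^2$, we get

$$\mathbb E\sum_{j\ge0}\|\zeta_j\|_2^2\le4N.$$

For a unit vector $y$ on $M$, let $g_i=\tilde D^{-1/2}\tilde{\mathcal L}^iy$. Cauchy–Schwarz at each node and (5) give

$$\|\tilde{\mathcal L}^{i+1}y\|_2^2\le\sum_u(\tilde d_u-\Lambda)g_i(u)^2=\|\tilde{\mathcal L}^iy\|_2^2-\Lambda\|g_i\|_2^2.$$

Thus $\tilde{\mathcal L}$ is a contraction, and $\sum_i\|g_i\|_2^2\le1/\Lambda$. The vectors $\tilde x_j=\tilde D^{1/2}f_j$ on $M$ satisfy $\tilde{\mathcal L}\tilde x_j-\tilde x_{j+1}=\tilde D^{-1/2}\zeta_j$. Consequently,

$$y^\top(\tilde{\mathcal L}^k\tilde x_0-\tilde x_k)=\sum_{j<k}g_{k-1-j}^\top\zeta_j\le\Big(\Lambda^{-1}\sum_j\|\zeta_j\|_2^2\Big)^{1/2}.$$

This holds for all $y$ and $k$, so $\mathbb E\max_k\|\tilde{\mathcal L}^k\tilde x_0-\tilde x_k\|_1\le2N/\sqrt\Lambda$.

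Finally, the vector $\theta=\sqrt{\tilde d/\psi}-1$ on $M$ has $\mathbb E\|\theta\|_2^2\le4N/\Lambda$, by (5) and $\psi\ge\Lambda$. The remaining errors are

$$\begin{aligned}
\|\tilde{\mathcal L}^k(\tilde x_0-\mathbf 1)\|_1&\le\sqrt N\,\|\theta\|_2,\\
\|\tilde x_k-x_k\|_1&\le\sqrt N\,\big(\|\theta\|_2+|B\setminus M|^{1/2}\big),\\
\|x_k-\mathcal L[B]^k\mathbf 1\|_1&\le\delta N.
\end{aligned}$$

Each bound is independent of $k$ and has expectation $O(\varepsilon N)$. ∎

**Lemma A.3.** *Let $\nu=AD^{-1}\rho$. Start mass $\rho_v$ at each $v\in M$ and let it walk on $F$. Apart from a part with expected total $O(\delta N)$, the distribution of its first position outside $M$ is at most $\xi\nu$. Moreover,*

$$\mathbb E\max_{k\le K}\|\mathcal L_F[M]^k\mathbf 1-\mathcal L[B]^k\mathbf 1\|_1\lesssim\varepsilon N.\tag{6}$$

*Proof.* Before each step from $v\in M$, mark the walker with probability $\lambda_v/\tilde d_v$. Up to the first mark or exit, the total occupation of $v$ is $\tilde d_vg_v$, where $(\tilde D-A_F[M])g=\rho$ on $M$. This matrix has a nonnegative inverse, so (5) gives $g\le1/\Lambda$.

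The mass marked before exit is therefore at most $\sum_v\lambda_v/\Lambda$, whose expectation is at most $N\sqrt{2/\Lambda}\le\delta N$. Each edge leaving $M$ carries at most $1/\Lambda$ of the unmarked exiting mass. In particular, the edges into $T_1$ carry at most $\sum_vn_v/\Lambda\le\delta N$.

Given $M$, the number $\ell_u$ of links ending at $u$ has mean and variance at most $\Lambda\xi_u\nu_u$. Since $\|\nu\|_1=\|\rho\|_1\le N$,

$$\mathbb E\sum_u(\ell_u/\Lambda-\xi_u\nu_u)_+\le\sum_u\sqrt{\nu_u/\Lambda}\le N/\sqrt\Lambda.$$

This proves the first claim.

Now consider a walk inside $M$. Let $p,p^*$ be its masses in the two directions, and let $\tilde p,\tilde p^*$ be the unmarked masses. Its weights under $\mathcal L_F$ and $\tilde{\mathcal L}$ differ by

$$0\le\sqrt{pp^*}-\sqrt{\tilde p\tilde p^*}\le\sqrt{(p-\tilde p)p^*}+\sqrt{p(p^*-\tilde p^*)}.$$

As $\rho\ge1$ on $M$, the sum over $k$-step walks is at most $2(N\sum_v\lambda_v/\Lambda)^{1/2}$ for every $k$. Lemma A.2 now gives (6). ∎

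### A.3 Absorbing Subgraphs

**Lemma A.4.** *Let $0<\tau\le\delta^4$, and let $\mu\ge0$ be a fixed vector with $\|\mu\|_1\le N$ and $\mu^\top Q^{-1}\mu\le2\tau N$. There is a subgraph $J\subseteq G[Y]$, determined by $Y$, with $\mathbb E|J|\lesssim N/(\eta\tau)$ and the following property. Every random $w\in[0,1]^V$ with $\mathbb E\,\mathcal E_J(w)\le6\delta^4N/\tau$ satisfies $\mathbb E\,(\xi\mu)^\top w\lesssim\delta N$.*

*Proof.* Put $h=Q^{-1}\mu$, so that $\mathcal E(h)\le2\tau N$, and define

$$\tilde\mu_v=\xi_v\sum_{u\sim v}\xi_u(h_v-zh_u).$$

The $\xi_u$ are independent, with mean one and second moment at most $1/\delta$. Also $(h_v-zh_u)^2\le z(h_v-h_u)^2+\eta h_v^2$. Hence

$$\mathbb E\|\tilde\mu-\xi\mu\|_1\le\sum_v\Big(\delta^{-1}\sum_{u\sim v}(h_v-zh_u)^2\Big)^{1/2}\le2N\sqrt{\tau/\delta}\le\delta N.\tag{7}$$

In particular, $\mathbb E\|\tilde\mu\|_1\le2N$.

Write $G'=G[Y]$, with degrees $d'$. We ignore its isolated nodes, where $\tilde\mu=0$. For every $f$,

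$$\tilde\mu^\top f=\sum_{uv\in G}\xi_u\xi_v\mathcal E_{uv}(h,f)\le b\,\mathcal E_{G'}(f)^{1/2},\qquad b^2:=\sum_{uv\in G}\xi_u^2\xi_v^2\mathcal E_{uv}(h),$$

and $\mathbb Eb^2\le2\tau N/\delta^2$.

Now let $f$ minimize

$$\tfrac12\mathcal E_{G'}(f)-\tilde\mu^\top f+\tau\eta\sum_vd'_v|f_v|,$$

and put $\chi=\tilde\mu-Q_{G'}f$. Optimality gives $|\chi_v|\le\tau\eta d'_v$, with $\chi_v=\tau\eta d'_v\operatorname{sgn}f_v$ wherever $f_v\ne0$. Thus $\mathcal E_{G'}(f)\le\tilde\mu^\top f$, and so $\mathcal E_{G'}(f)\le b^2$. Every term of $\mathcal E_{G'}(f,\operatorname{sgn}\chi)$ is nonnegative, which gives $\|\chi\|_1\le\|\tilde\mu\|_1$.

Let each node $v$ select $\lceil|\chi_v|/(\tau\eta)\rceil$ of its edges in $G'$, and let $J$ be the union. Then $|J|\le N+\|\tilde\mu\|_1/(\tau\eta)$. The subgraph $J$ contains every edge of $G'$ meeting the support of $f$, and $\sum_v|\chi_v|w_v^2\le\tau\mathcal E_J(w)$. Therefore

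$$\tilde\mu^\top w=\mathcal E_J(f,w)+\chi^\top w\le\big(b+\sqrt{\tau\|\tilde\mu\|_1}\big)\,\mathcal E_J(w)^{1/2}.$$

By Cauchy–Schwarz, the expectation of the right side is $O(\delta N)$. Adding (7) completes the proof. ∎

### A.4 Completing the Proof

Let $U'=Q[T_1]^{-1}\mathbf 1$ and $\mu^{\rm out}=\mathbf 1-QU'$. This vector vanishes on $T_1$ and equals $1+z\sum_{u\sim v}U'_u$ elsewhere. It is the distribution of the first position outside $T_1$, discounted by $z$ per step, when unit mass starts at every node. Thus $\|\mu^{\rm out}\|_1\le N$ and $0\le Q^{-1}\mu^{\rm out}=U-U'\le U$. Lemma A.1 then gives $\mu^{\rm out}\le3\rho$ on $B$.

The subgraphs in (d) come from applying Lemma A.4 three times.

| Source $\mu$ | $\tau$ | Test functions $w$ |
|---|---|---|
| $\nu$ | $\tau_4$ | $w_M,\ w_{T_3}$ |
| $\mathbf 1_{V\setminus T_3}$ | $\tau_3$ | $w_M$ |
| $\mu^{\rm out}$ | $\tau_1$ | $w_{T_0}$ |

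The first source is admissible because $zQ^{-1}\nu=Q^{-1}\rho-D^{-1}\rho\le\tau_4$. For the other two, $Q^{-1}\mu\le U\le\tau$ on the support of $\mu$. The test functions are admissible by $\mathcal E_J\le\mathcal E_F$, inequality (3), and

$$\mathbb E\,\mathcal E_F(w_M)\le\mathbb E\,\mathcal E_F(\mathbf 1_M)\le\sum_v\kappa_v+\eta\sum_v\psi_v\le6N/\tau_2.$$

Call a $k$-step walk in $F$ *stray* if it is contained in neither $T_1$ nor $M$. Stray walks with both ends in $Y\setminus T_0$ weigh at most $\varepsilon N+|B\setminus M|$. Up to reversal, every other stray walk has one of three types.

1. *It starts in $M$, leaves $M$, and ends in $M\cup T_3$.* By Lemma A.3, the mass is at most $2(\xi\nu)^\top(w_M+w_{T_3})$ plus the exceptional mass of that lemma. This bound holds even for initial mass $\rho$.
2. *It starts in $Y\setminus T_3$ and ends in $M$.* Since $\xi\ge1$ on $Y$, the mass is at most $2(\xi\mathbf 1_{V\setminus T_3})^\top w_M$.
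3. *It visits $V\setminus T_1$ and ends in $T_0$.* By (a), the random walks on $F$ and $G$ agree until they leave $T_1$. Within $K$ steps, the first position outside $T_1$ therefore has distribution at most $2\mu^{\rm out}$. The part on $Y$ contributes at most $4(\xi\mu^{\rm out})^\top w_{T_0}$. The part on $M$ is at most $6\rho$, and it must leave $M$ and reach $T_0\subseteq T_3$. It contributes at most six times the bound for type 1.

These bounds do not depend on $k\le K$, and each has expectation $O(\delta N)$. By (1), the maximum over $k\le K$ of the stray weight has expectation $O(\varepsilon N)$.

Since $\mathcal L_F[T_1]=\mathcal L[T_1]$, inequalities (4) and (6) yield

$$\mathbb E\max_{k\le K}\|\mathcal L_F^k\mathbf 1-\mathcal L^k\mathbf 1\|_1\lesssim\varepsilon N.$$

Part (a) has at most $N/(\eta\tau_1)$ edges. Parts (b) and (c) have at most $\sum_v\psi_v$ edges in expectation, and part (d) has $O(N/(\eta\tau_4))$. Hence

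$$\mathbb E|F|\lesssim NK/\tau_5\le NK\varepsilon^{-40\lceil1/\varepsilon\rceil}.$$

With probability at least $1/3$, both the error and the size are at most three times their expectations. Rescaling $\varepsilon$ by an absolute constant proves the theorem. ∎

## Appendix B: Proof of Theorem 5.2

### B.1 The Graph

Let $p=\lfloor c_0/\varepsilon\rfloor\ge4$, where $c_0$ is a small absolute constant, and put $m=3p$. Let $n$ be the largest even integer not exceeding $N/(m+2)$. Take layers $V_1,\dots,V_m,R_1,R_2$ of $n$ nodes each, and leave the other nodes isolated. Set $a=\lfloor K/3\rfloor$ if $K$ exceeds a large absolute constant $K_0$, and $a=1$ otherwise.

- Join $V_i$ to $V_{i+1}$ by a $q_i$-regular bipartite graph, where $q_i=2^{\lfloor(i-1)/3\rfloor}$.
- With $q=2^{p-1}$, join $R_1$ to $V_{m-1}$ and $R_2$ to $V_m$ by $q$-regular bipartite graphs.
- Add regular graphs inside $R_1$ and $R_2$, so that their total degrees are $aq$ and $4aq$.

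The assumption on $N$ ensures $4aq\le n$, so each piece can be a union of perfect matchings. Write $d_i$ for the degree in $V_i$. Then $d_{m-1}=3q$ and $d_m=2q$.

The vectors $r_k=\mathcal L^k\mathbf 1$ are constant on layers, and they depend only on the total edge weight from a node to each layer. Replace each nonempty piece by one of its matchings, weighted by the degree of the piece, and rescale all weights into $(0,1]$ by a common factor. This gives an exact soft mask on at most $(m+2)n\le N$ edges.

Now let $F$ be $(K,\varepsilon)$-faithful, and put $r'_k=\mathcal L_F^k\mathbf 1$ and $\gamma=\varepsilon N/n$. Then $\gamma\lesssim c_0$, and $\|r'_k-r_k\|_1\le\gamma n$ for $k\le K$. Also $\|r_1\|_\infty\le3$.

### B.2 The First Two Orders Force the Chain to Be Kept

Let $S_i=n^{-1}\sum_{v\in V_i}(d^F_v/d_i)^{1/2}\le1$. We show that

$$1-S_i\lesssim\gamma\qquad(1\le i\le m).\tag{8}$$

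Nodes of $V_1$ have degree one and $r_1=1/\sqrt2$, so $1-S_1\le\sqrt2\,\gamma$. Put $\beta_i=q_i/\sqrt{d_id_{i+1}}$, which is at least $1/3$.

*One step.* At most a fraction $2(1-S_i)$ of the edges at $V_i$ are deleted. Each has entry $O(1/d_i)$ in $\mathcal L$, so the deleted entries sum to $O((1-S_i)n)$. Retained entries can only increase. Summing $r'_1-r_1$ over $V_i$ shows that their total increase is $O((1-S_i+\gamma)n)$.

A retained edge from $u\in V_i$ to $v\in V_{i+1}$ gains at least $\mathcal L_{uv}\big(1-(d^F_v/d_{i+1})^{1/2}\big)$. Summed over all edges of $G$ between these layers, this expression equals $\beta_in(1-S_{i+1})$. Hence

$$1-S_{i+1}\lesssim1-S_i+\gamma.\tag{9}$$

Since (9) loses a constant factor, we use it only near the two ends of the chain.

*The interior.* Put $\Delta=\mathcal L_F-\mathcal L$ and $y=\Delta\mathbf 1=r'_1-r_1$. Then

$$\|y\|_2^2=\mathbf 1^\top(r'_2-r_2)-2r_1^\top y\le7\gamma n,\qquad\|\mathcal L_Fy\|_1\le(r'_1)^\top|y|\le10\gamma n.$$

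Since $\Delta r_1=r'_2-r_2-\mathcal L_Fy$, we have $\|\Delta r_1\|_1\le11\gamma n$.

For $2\le i\le m-3$, the values $\beta_i$ cycle through $1/2,\,1/\sqrt6,\,1/\sqrt3$. Thus, for $4\le i\le m-4$,

$$|r_1(V_{i+1})-r_1(V_{i-1})|=|\beta_i-\beta_{i-1}|\ge1/20.$$

For $v\in V_i$ with $i$ in this range, let $\Delta^\pm_v=(\Delta\mathbf 1_{V_{i\pm1}})_v$. The equations

$$(\Delta\mathbf 1)_v=\Delta_v^-+\Delta_v^+,\qquad(\Delta r_1)_v=r_1(V_{i-1})\Delta_v^-+r_1(V_{i+1})\Delta_v^+$$

can be solved for $\Delta_v^\pm$ with bounded coefficients. So the quantities $\omega_i=n^{-1}\sum_{v\in V_i}(|\Delta_v^-|+|\Delta_v^+|)$ satisfy $\sum_{i=4}^{m-4}\omega_i\lesssim\gamma$.

Next, sum the identity $\mathcal L_F\sqrt{d^F}=\sqrt{d^F}$ over $V_i$ and multiply by $\sqrt{d_i}/n$. Using $d^F\le d$ in the error terms, we obtain, for $5\le i\le m-5$,

$$(q_{i-1}+q_i)S_i=q_{i-1}S_{i-1}+q_iS_{i+1}+O\big(q_i(\omega_{i-1}+\omega_{i+1})\big).$$

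It follows that

$$|S_{i+1}-S_i|\le\frac{q_{i-1}}{q_i}|S_i-S_{i-1}|+O(\omega_{i-1}+\omega_{i+1}).$$

Because $\sum_{i\ge j}q_j/q_i\le6$, iteration gives

$$\sum_{i=5}^{m-5}|S_{i+1}-S_i|\lesssim|S_5-S_4|+\gamma.$$

Four applications of (9) at each end now prove (8).

Thus $F$ keeps all but an $O(\gamma)$ fraction of the edges at $V_{m-1}$ and $V_m$. In particular $|F|\ge nq\gtrsim N2^p/p$, which proves the theorem when $K\le K_0$.

### B.3 High Orders Force a Further Factor of $K$

Suppose $K>K_0$, so that $a$ is large and $2a+3\le K$. Let $P$ be the transition matrix of the random walk on the layers of $G$. For $R\in\{R_1,R_2\}$ with degree $d_R$, reversibility gives $P^k(R,V_i)\le d_i/d_R$. The chain therefore contributes at most $\sum_i\sqrt{d_i/d_R}=O(a^{-1/2})$ to $r_k(R)$. Hence

$$r_k(R_1)=1-\tfrac12P^k(R_1,R_2)+O(a^{-1/2}),\qquad r_k(R_2)=1+P^k(R_2,R_1)+O(a^{-1/2}).$$

Both transition probabilities are at most $k/a$. For $a\le k\le2a$, we also have $P^k(R_1,R_2)\ge1/24$. Indeed, the walk leaves $R_1$ within $a-2$ steps with probability at least $1/2$. It then moves directly through $V_m$ to $R_2$ with probability $1/6$, and stays there for $2a$ steps with probability at least $1/2$. Consequently,

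$$\begin{aligned}
&r_k(R_1)\ge0.999,&&r_{k+3}(R_2)\le1.001&&(1\le k\le a/2000),\\
&r_k(R_1)\le0.98,&&r_{k+3}(R_2)\ge0.999&&(a\le k\le2a).
\end{aligned}\tag{10}$$

On the non-isolated nodes of $F$, let $f_k=r'_k/\sqrt{d^F}$. Then $f_{k+1}(v)$ is the average of $f_k$ over the $F$-neighbors of $v$, so

$$\sum_{k\ge1}\sum_v\sum_{u:\,uv\in F}\big(f_k(u)-f_{k+1}(v)\big)^2=\sum_{k\ge1}\big(\|r'_k\|_2^2-\|r'_{k+1}\|_2^2\big)\le N.$$

Choose a uniformly random path $v_0v_1v_2v_3$ of $G$ through $R_1,V_{m-1},V_m,R_2$. Each of its edges is uniform among the $nq$ edges of its piece. By (8), the path lies in $F$ with probability $1-O(\gamma)$. The last display gives

$$\mathbb E\Big[\mathbf 1\{\text{path}\subseteq F\}\sum_{k\ge1}\big(f_k(v_0)-f_{k+3}(v_3)\big)^2\Big]\le\frac{3N}{nq}.$$

Suppose that $|F|\le c_1n^2aq/N$ for a small absolute constant $c_1$. Independently choose one uniformly random order from each range in (10). For small $\gamma$, Markov's inequality shows that, with positive probability, the path lies in $F$ and the following hold for both chosen orders $k$:

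- $r'_k(v_0)$ and $r'_{k+3}(v_3)$ are within $0.001$ of their values in $G$;
- $d^F_{v_0}\lesssim c_1naq/N$;
- $\big(f_k(v_0)-f_{k+3}(v_3)\big)^2\lesssim N/(naq)$.

Put $\theta=(d^F_{v_0}/d^F_{v_3})^{1/2}$, which does not depend on $k$. For small $c_1$, both orders satisfy

$$|r'_k(v_0)-\theta\,r'_{k+3}(v_3)|=(d^F_{v_0})^{1/2}\,|f_k(v_0)-f_{k+3}(v_3)|\le0.001.$$

The first line of (10) now gives $\theta\ge0.997/1.002>0.99$. The second gives $\theta\le0.982/0.998<0.99$, a contradiction. Therefore

$$|F|>c_1n^2aq/N\gtrsim NK\,2^p/p^2.$$

Since $p=\lfloor c_0/\varepsilon\rfloor$, this is at least $cNKe^{c/\varepsilon}$ for a suitable absolute constant $c>0$. ∎
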